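# Random Walk Monte Carlo Metropolis-Hastings for Smooth Models: Vanishing Bias with a Fixed Number of Auxiliary Samples and No Burn-In

Claude

*Autonomous unpublished manuscript*

**The Monte Carlo Metropolis-Hastings (MCMH) algorithm of Liang and Jin (2013) estimates an intractable ratio of normalizing constants from $m$ auxiliary samples. Its existing theory lets $m\to\infty$ and treats the samples as fresh at every iteration. We show that neither is needed for Gaussian random walk proposals. We assume that the log-likelihood and log-posterior have bounded Lipschitz gradients, that the posterior satisfies a Poincaré inequality, and that the auxiliary Markov chain has relaxation time at most $\tau$. For step size $s\le1$, the limiting total variation bias is then $O(\min\{s,\sqrt{\tau/m}\}+s\sqrt{\tau/m})$, even if the auxiliary chain has no burn-in and its samples are recycled after a rejection. The bias thus vanishes whenever $s^2\tau/m\to0$. With suitably decreasing steps, one auxiliary transition per iteration gives convergence to the exact posterior. For the version without recycling, in the worst case over models and burn-in lengths, the condition $s^2\tau/m\to0$ is also necessary, and the bias for $m=1$ has exact order $\min\{1,s+s^2\tau\}$.**

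## 1 Introduction

Many models for lattice and network data have a likelihood

$$f(x|\theta)=g(x,\theta)/\kappa(\theta)$$

in which $g$ can be evaluated and $\kappa$ cannot. A Metropolis-Hastings (MH) move from $\theta$ to $\vartheta$ then involves the unknown ratio $\kappa(\vartheta)/\kappa(\theta)$. Møller, Pettitt, Reeves, and Berthelsen (2006) and Murray, Ghahramani, and MacKay (2006) cancel this ratio by means of an exact draw from the model. Liang (2010) uses the end point of an auxiliary Markov chain instead. The justification of that method requires long auxiliary runs; see the survey by Haran, Kang, and Park (2026).

The MCMH algorithm of Liang and Jin (2013) estimates the ratio by importance sampling from $m$ auxiliary samples. Their main theorem asserts that the law of the $k$th iterate is close to the posterior once $m$, and then $k$, are large. It gives no rate. It also assumes that each auxiliary run starts independently of the previous one. Their autologistic experiments mostly start each run from the previous samples without burn-in, and they suggest, without proof, that the theorem extends to this case.

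Later work used perturbation theory. Alquier, Friel, Everitt, and Boland (2016) proved a bias bound of order $m^{-1/2}$ for a variant of MCMH, with independent exact draws and a bounded parameter space. Geometrically ergodic chains were treated by Medina-Aguayo, Lee, and Roberts (2016), Rudolf and Schweizer (2018), Medina-Aguayo, Rudolf, and Schweizer (2020), and Negrea and Rosenthal (2021). Nicholls, Fox, and Watt (2012) identified bias terms of order $1/m$ for independently generated estimates. In all of these works the noise is renewed at each iteration, and the bias is made small by making the noise small.

For a random walk with step size $s$, the one-step error has order $s/\sqrt m$ and the spectral gap has order $s^2$. A bound that divides the first by the second has order $1/(s\sqrt m)$, so it deteriorates as the steps shrink. We prove that, for smooth models, small steps in fact remove the bias for every $m\ge1$.

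The relevant quantity is $s^2\tau/m$, where $\tau$ is the relaxation time of the auxiliary chain. The parameter needs about $s^{-2}$ iterations to mix, during which the auxiliary chain makes about $m/s^2$ transitions. It is enough that this number be large compared with $\tau$. The auxiliary chain need not mix within an iteration. Our bounds are uniform in $s$, $m$, $\tau$, and the burn-in length, and they cover recycled samples.

Our conditions are more specific than those of Liang and Jin. Some strengthening is unavoidable, because their theorem fails under its stated conditions (see appendix B).

Section 2 describes the algorithm and states the convergence results. Section 3 checks the conditions for autologistic and random graph models. Section 4 gives lower bounds, section 5 discusses related methods, and section 6 concludes.

## 2 The Warm-Started MCMH Algorithm

**2.1 The Algorithm.** Let $\theta\in\mathbb R^d$. Write $\pi$ for the posterior density and $f_\theta$ for the density $f(\cdot|\theta)$ on the sample space $\mathcal X$. Let $K_\theta$ be a Markov kernel on $\mathcal X$, measurable in $\theta$, that preserves $f_\theta$.

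A *batch started from $z$ at $\theta$* is a vector $Y=(y_1,\dots,y_m)$ with $y_1\sim K_\theta^{m_0+1}(z,\cdot)$ and $y_{i+1}\sim K_\theta(y_i,\cdot)$. Here $m_0\in\{0,1,\dots,\infty\}$ is the burn-in length, and $m_0=\infty$ means that $y_1$ is an exact draw from $f_\theta$. Let $q$ be the $N(0,s^2I_d)$ density, with $0<s\le1$. One iteration from $(\theta,Y)$ is as follows.

1. Draw $\delta\sim q$, and put
$$\ell=\log\frac{\pi(\theta+\delta)}{\pi(\theta)},\qquad W_i=\frac{f_{\theta+\delta}(y_i)}{f_\theta(y_i)},\qquad W=\frac1m\sum_{i=1}^mW_i .$$
2. Accept with probability $\tilde\alpha=\min\{1,e^\ell/W\}$.
3. After an acceptance, choose $i$ with probability $p_i=W_i/(mW)$. Move to $\theta+\delta$, and replace $Y$ by a batch started from $y_i$ at $\theta+\delta$.
4. After a rejection, stay at $\theta$. **MCMH-I** keeps $Y$. **MCMH-II** chooses $i$ uniformly and replaces $Y$ by a batch started from $y_i$ at $\theta$.

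The normalizing constants cancel from $e^\ell/W$ and from $p_i$. These are the first two algorithms of Liang and Jin, run with their importance resampling initialization. A warm-started or recycled batch depends on the past, so we work with the joint chain $(\theta_k,Y_k)$. We denote its kernel by $T$.

**2.2 Convergence.** We use three conditions.

$H_1$: The functions $\theta\mapsto\log\pi(\theta)$ and $\theta\mapsto\log f_\theta(y)$, $y\in\mathcal X$, are finite. Their gradients are bounded by $L$ and are $L$-Lipschitz.

$H_2$: $\operatorname{Var}_\pi(h)\le\Lambda\,\pi(|\nabla h|^2)$ for all smooth $h\in L^2(\pi)$.

$H_3$: There is $\tau\ge1$ such that, for all $\theta$ and all $w\in L^2(f_\theta)$ with mean zero,
$$\|K_\theta w\|_{L^2(f_\theta)}\le(1-1/\tau)\|w\|_{L^2(f_\theta)}.$$

The kernel $K_\theta$ need not be reversible or continuous in $\theta$. Throughout, $c$ and $C$ denote positive constants that depend only on $d$, $L$, and $\Lambda$. Put

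$$v=\min\{1,\tau/m\},\qquad \gamma=\min\{1,m/\tau\},\qquad \varepsilon=s\sqrt{\tau/m}=s\sqrt{v/\gamma}.$$

Let $F_\theta$ be the law of $m$ consecutive states of the stationary $K_\theta$ chain, and let $\nu(d\theta,dY)=\pi(\theta)\,d\theta\,F_\theta(dY)$. Unmarked norms and inner products are those of $L^2(\nu)$. For a function $u(\theta,Y)$, define

$$\Pi u(\theta)=\int u(\theta,Y)F_\theta(dY),\qquad u^\perp=u-\Pi u .$$

Let $P$ be the exact MH kernel, with acceptance probability $\alpha=\min\{1,e^\ell\}$. For a function $h(\theta)$, let $D(h)^2=\langle h,(I-P)h\rangle$. Finally, let $a(\theta,Y)=\int q\tilde\alpha\,d\delta$, and set $a_*=a$ for MCMH-I and $a_*=1$ for MCMH-II.

The results of this section hold for both algorithms and for every $m_0$. They are proved in appendix A. The first lemma shows that $T$ is stable over $s^{-2}$ iterations and that it damps dependence on the batch.

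**Lemma 1.** *Assume $H_1$ and $H_3$. For $u,w_0,\dots,w_{n-1}\in L^2(\nu)$ with $\Pi w_k=0$,*

$$\|T^nu\|^2+\gamma\sum_{k<n}\|(T^ku)^\perp\|^2\le Ce^{Cs^2n}\|u\|^2,\tag{2.1}$$

$$\Big\|\sum_{k<n}T^{n-1-k}w_k\Big\|^2\le \frac{Ce^{Cs^2n}}{\gamma}\sum_{k<n}\|w_k\|^2.\tag{2.2}$$

The second lemma compares $T$ with $P$. Its last inequality gains a factor $s$ however noisy the estimate is.

**Lemma 2.** *Assume $H_1$–$H_3$. On the mean-zero functions in $L^2(\pi)$, the spectrum of $P$ lies in $[0,1-cs^2]$. For $h\in L^2(\pi)$,*

$$\|(T-P)h\|\le Cs\sqrt v\,D(h),\tag{2.3}$$

$$\|\Pi(T-P)h\|\le Cs\|(I-P)h\|+Cs^2D(h).\tag{2.4}$$

The third lemma describes $T$ for large batches.

**Lemma 3.** *Assume $H_1$ and $H_3$. For $u\in L^2(\nu)$,*
$$\|Tu-P\Pi u-(1-a_*)u^\perp\|\le C\sqrt v\,\|u\|.$$

We can now state the main result.

**Theorem 1.** *Assume $H_1$–$H_3$, and let $m\ge1$ and $0<s\le1$.*

*(a) Start at any $\theta_0$, with a batch whose density relative to $F_{\theta_0}$ has $L^2(F_{\theta_0})$ norm $\chi_0<\infty$. Then, for every $k$,*

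$$\|\mathrm{Law}(\theta_k)-\pi\|_{TV}\le C\Big(\min\Big\{s,\sqrt{\frac\tau m}\Big\}+s\sqrt{\frac\tau m}\Big)+\frac{C\chi_0\,e^{-cs^2k}}{\sqrt{s^d\pi(\theta_0)}}.\tag{2.5}$$

*(b) There is $\varepsilon_0=\varepsilon_0(d,L,\Lambda)>0$ such that, if $\varepsilon\le\varepsilon_0$, then $T$ has an invariant probability measure with density $\varphi\in L^2(\nu)$, and*

$$\|\Pi\varphi-1\|\le C(\min\{s,\sqrt v\}+\varepsilon),\qquad\|\varphi^\perp\|\le C(s+\varepsilon).$$

*In this case, if the initial law has density $\varphi_0\in L^2(\nu)$, the density $\varphi_k$ at time $k$ satisfies $\|\varphi_k-\varphi\|\le Ce^{-cs^2k}\|\varphi_0-\varphi\|$.*

When $\mathcal X$ is finite, any batch started from a fixed point has $\chi_0<\infty$. For a start as in part (a), define the limiting bias

$$B=\limsup_{k\to\infty}\|\mathrm{Law}(\theta_k)-\pi\|_{TV}.$$

Since $\min\{s,\sqrt{\tau/m}\}\le\sqrt\varepsilon$, we have $B\to0$ whenever $s^2\tau/m\to0$. Letting $m\to\infty$ gives the conclusion of Liang and Jin's theorem under our conditions, including the case $m_0=0$. Letting $s\to0$ with $m$ and $\tau$ fixed gives $B=O(s)$. The bias can therefore be removed within a single run.

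**Corollary 1.** *Assume $H_1$–$H_3$. Fix $m$ and $m_0$, and let the initial law have a density in $L^2(\nu)$. For $j=1,2,\dots$ in turn, make $j4^j$ iterations with $s=2^{-j}$. Then*
$$\|\mathrm{Law}(\theta_k)-\pi\|_{TV}=O\big(\sqrt{(\log k)/k}\big).$$

With $m=1$ and $m_0=0$, this run uses at most one auxiliary transition per iteration.

**2.3 Two Sharper Rates.** Theorem 1 can be improved when $m=1$. It can also be improved when $s$ is fixed and the exact MH ratio is seldom close to 1, in the following sense.

$H_4$: There is $L_1$ such that, for all $\theta$, $R\ge1$, and $t>0$, the set $\{\delta:|\delta|\le R,\ |\ell|\le t|\delta|\}$ has Lebesgue measure at most $L_1e^{L_1R}\,t$.

**Theorem 2.** *Assume $H_1$–$H_3$.*

*(a) If $m=1$, then $B\le C(s+s^2\tau)$.*

*(b) If $H_4$ holds, then $B\le C'\tau/m$ for all $m$, where $C'$ depends only on $d,L,\Lambda,L_1$, and $s$.*

## 3 Autologistic and Exponential Random Graph Models

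Let $f_\theta$ be an exponential family with full support on $\{-1,1\}^n$, with a uniform prior on a box of natural parameters. This includes the autologistic model of Liang and Jin and exponential random graph models with such a prior. Let $\theta$ be the vector of logit coordinates of the box, so that the random walk runs on the logit scale. Let $K_\theta$ be one Gibbs sweep.

The log-likelihood is smooth on the closed box, and the logistic map has bounded derivatives. The posterior of $\theta$ is a product of logistic densities multiplied by the likelihood, up to a constant. This gives $H_1$.

The logistic law satisfies a Poincaré inequality. Such inequalities pass to products and survive multiplication by a function bounded above and away from zero. This gives $H_2$.

A Gibbs sweep is a product of orthogonal projections in $L^2(f_\theta)$. If it preserves the norm of a function, every projection fixes that function, which must then be constant. As the space is finite-dimensional, the norm of the sweep on mean-zero functions is less than 1. This norm is continuous on the closed box, which gives $H_3$.

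Theorem 1, corollary 1, and theorem 2(a) therefore apply. The constants and $\tau$ may grow quickly with $n$.

## 4 Lower Bounds for a Two-Point Model

Let $d=1$ and $\mathcal X=\{-1,1\}$, and set

$$\eta(\theta)=\frac1{4\cosh^2(\theta/2)},\qquad f_\theta(y)=\frac{1+y\eta(\theta)}2 .$$

With the observation $x=1$ and a prior proportional to $\eta/(1+\eta)$, the posterior is the logistic density $\pi=\eta$. Let $K_\theta$ draw from $f_\theta$ with probability $1/\tau$ and stay put otherwise.

**Theorem 3.** *This model satisfies $H_1$–$H_4$. Let $B_0$ and $B_\infty$ be the limiting biases of MCMH-II with $m_0=0$ and $m_0=\infty$. There is an absolute constant $c>0$ such that, for all $m\ge1$, $\tau\ge1$, and $0<s\le1$,*

$$B_\infty\ge c\,sv,\qquad B_0+s\ge c\min\{1,\varepsilon^2\},$$

*and*

$$\max\{B_0,B_\infty\}\ge c\min\{1,\ sv+s^2\tau/m\}.$$

Thus, in this model, the bias of MCMH-II tends to zero uniformly in $m_0$ if and only if $s^2\tau/m\to0$. For $m=1$, its largest value over $m_0$ has exact order $\min\{1,s+s^2\tau\}$. For fixed $s$, that value has exact order $\min\{1,\tau/m\}$. Neither rate in theorem 2 can be improved for MCMH-II.

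## 5 MCMH, Langevin Algorithms, and Averaging

Several known ideas lie behind these results. Metropolis chains with small steps approximate a Langevin diffusion (Gelfand & Mitter, 1991). Small steps average out gradient noise in stochastic gradient Langevin dynamics (Welling & Teh, 2011). Carrying an auxiliary chain from one parameter value to the next is the basis of persistent contrastive divergence (Tieleman, 2008).

Zhang and Liang (2024) prove convergence of a Langevin algorithm with short auxiliary runs for random graph models, in a limit where the network grows. Crisan, Dobson, Goddard, Ottobre, and Souttar (2022) and Valsecchi Oliva, Akyildiz, and Duncan (2025) prove uniform-in-time averaging for slow-fast diffusions. Like them, we use a Poisson equation.

Theorem 1 concerns a fixed model and a discrete accept-reject chain. Here the noise enters through a nondifferentiable acceptance function, and it also affects when and where the auxiliary chain restarts. The proof never differentiates $K_\theta$ or its resolvent, and the auxiliary chain enters the bounds only through $\tau$.

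## 6 Conclusion

Under $H_1$–$H_3$, random walk MCMH needs neither large batches nor burn-in. Its bias is small once $s^2\tau/m$ is small, and for MCMH-II this condition cannot be weakened in the worst case.

Our upper and lower bounds identify the same threshold, but we have matched their rates only in the two cases of theorem 2. We have not tracked the dependence on $d$. The results do not cover unbounded gradients, as arise from Gaussian priors, proposals rejected at a boundary, or the third variant of Liang and Jin, which samples at the proposed parameter.

## Appendix A: Proofs

**Preliminaries.** Integrals against $q$ are over $\delta$. We write $r=|\delta|e^{C|\delta|}$, where $C$ may change from line to line, so that $\int qr^j=O(s^j)$. A function $b(\theta,y)$ is identified with $b(\theta,y_1)$, and $\bar b=m^{-1}\sum_ib(\theta,y_i)$. Put

$$\Delta_\delta b=b(\theta+\delta,\cdot)-b(\theta,\cdot),\qquad\Delta^{(2)}_\delta=\Delta_\delta+\Delta_{-\delta}.$$

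Let $Q$ be convolution with $q$ in $\theta$, and let $\|\cdot\|_0$ be the unweighted $L^2$ norm.

By $H_1$, each of $|\ell|$, $|\log W_i|$, and $|\log W|$ is at most $L|\delta|$. Hence $a\ge c$ and $1-a\le Cs$. The same holds for $a_*$ and for $a_P=\int q\alpha$.

Let $n_i=\nabla\log f_\theta(y_i)$, with average $\bar n$. Then $\Pi\bar n=0$, and

$$\log W_i=\delta\cdot n_i+O(|\delta|^2),\qquad\log W=\delta\cdot\bar n+O(|\delta|^2).$$

The function $A(t)=\min\{1,e^t\}$ is 1-Lipschitz, and $A(t)-A(-t)=t+O(t^2)$. With $G=\nabla\log\pi-\bar n$, it follows that

$$\tilde\alpha(\delta)=A(\delta\cdot G)+O(|\delta|^2),\qquad\tilde\alpha(\delta)-\tilde\alpha(-\delta)=\delta\cdot G+O(|\delta|^2).\tag{A.1}$$

The same formulas hold for $\alpha$, with $\nabla\log\pi$ in place of $G$.

Let $\lambda=1-1/\tau$. If $w(\theta,y)$ satisfies $\Pi w=0$, then $H_3$ gives $\Pi(\bar w^2)\le m^{-2}\sum_{i,j}\lambda^{|i-j|}\,\Pi(w^2)$. Therefore

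$$\Pi(\bar w^2)\le2v\,\Pi(w^2),\qquad\text{and}\qquad\Pi(\bar w^2)\le(1-\gamma/8)\,\Pi(w^2)\ \text{ if }m\ge2.\tag{A.2}$$

The second bound uses $1-\lambda^k\ge(1-e^{-1})\gamma k/m$ for $k\le m$, and the fact that $|i-j|/m$ has average at least $1/4$. Applying the first bound to $W_i-1$ gives

$$\Pi\big[(W-1)^2+(\log W)^2+(\tilde\alpha-\alpha)^2\big]\le Cvr^2,\qquad\Pi\big[(a-a_P)^2\big]\le Cs^2v.\tag{A.3}$$

Given $u\in L^2(\nu)$, let $b(\theta,z)$ be the expectation of $u(\theta,Y)$ for a batch started from $z$ at $\theta$. If $z\sim f_\theta$, this batch has law $F_\theta$. Hence $\Pi b=\Pi u$ and $\|b^\perp\|\le\|u^\perp\|$.

**Proof of Lemma 1.** Given $(\theta,Y)$, let $\delta^*$ have density $q\tilde\alpha/a_*$, with the remaining mass $1-a/a_*$ at zero. Define

$$Ju=E\sum_ip_i(\delta^*)\,b(\theta+\delta^*,y_i).$$

For both algorithms, $Tu=(1-a_*)u+a_*Ju$. For MCMH-I, $J$ is the kernel of the chain of accepted states, a device used for exact MH by Douc and Robert (2011). We first prove that

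$$\|Ju\|^2\le(1+Cs^2)\|u\|^2-c\gamma\|u^\perp\|^2.\tag{A.4}$$

Put $\rho=\sqrt{\pi(\theta)f_\theta(y)}$ and $Sb=\rho^{-1}Q(\rho b)$. Since $Q$ has Fourier multiplier $e^{-s^2|\xi|^2/2}$, the operator $S$ is self-adjoint and $0\le S\le I$. Set

$$\mathcal E^2=\langle b,(I-S)b\rangle=\tfrac12\int q\,\|\Delta_\delta(\rho b)\|_0^2 .$$

Then $\|Sb\|^2\le\|b\|^2-\mathcal E^2$ and $\|b-Sb\|\le\mathcal E\le\|b\|$.

Let $\sigma=\rho(\theta+\delta,y)/\rho(\theta,y)$. The identity $\rho\Delta_\delta b=\sigma^{-1}\Delta_\delta(\rho b)+(\sigma^{-1}-1)\rho b$ and the Cauchy-Schwarz inequality give

$$\int q\,(|\delta|+s)e^{C|\delta|}\|\Delta_\delta b\|\le C(s\mathcal E+s^2\|b\|).\tag{A.5}$$

With $\omega_i=Ep_i(\delta^*)$, we have

$$Ju=\sum_i\omega_i\,b(\theta,y_i)+\frac1m\sum_i\int q\,\frac{mp_i\tilde\alpha}{a_*}\,\Delta_\delta b(\theta,y_i).$$

Here $mp_i\tilde\alpha/a_*=1+O((|\delta|+s)e^{C|\delta|})$. Also, $mp_i=1+\delta\cdot(n_i-\bar n)+O(r^2)$ and

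$$E\delta^*=a_*^{-1}\int q\,\delta\,(\tilde\alpha-1)=O(s^2),\tag{A.6}$$

so $m\omega_i=1+O(s^2)$. Finally, $Sb-Qb=\int q(\sigma-1)\Delta_\delta b+O(s^2)b$, because $\int q(\sigma-1)=O(s^2)$. Together with equation A.5, these facts give

$$\|Ju-\overline{Sb}\|\le C(s\mathcal E+s^2\|b\|).$$

Hence

$$\|Ju\|^2\le\|\overline{Sb}\|^2+\tfrac12\mathcal E^2+Cs^2\|b\|^2.$$

If $m=1$, the right side is at most $(1+Cs^2)\|b\|^2$, and $\|b^\perp\|\le\lambda\|u^\perp\|$ gives equation A.4. If $m\ge2$, equation A.2 bounds the right side by

$$(1+Cs^2)\|b\|^2-\tfrac12\mathcal E^2-\tfrac\gamma8\|(Sb)^\perp\|^2\le(1+Cs^2)\|b\|^2-\tfrac\gamma{16}\|b^\perp\|^2,$$

where we used $\|b^\perp\|^2\le2\|(Sb)^\perp\|^2+2\mathcal E^2$. Since $\Pi b=\Pi u$ and $\|b^\perp\|\le\|u^\perp\|$, equation A.4 follows again.

Now use the equivalent norm $\|u\|_*^2=\nu(u^2/a_*)$. By convexity, $(Tu)^2\le(1-a_*)u^2+a_*(Ju)^2$. Therefore

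$$\|Tu\|_*^2\le\|u\|_*^2-\|u\|^2+\|Ju\|^2\le(1+Cs^2)\|u\|_*^2-c\gamma\|u^\perp\|^2.\tag{A.7}$$

Iterating this proves equation 2.1.

For equation 2.2, let $z_{-1}=0$ and $z_k=Tz_{k-1}+w_k$. Since $\Pi w_k=0$ and $1/a_*=1+O(s)$,

$$\|z_k\|_*^2-\|Tz_{k-1}\|_*^2\le2\nu(z_kw_k/a_*)\le2\|z_k^\perp\|\|w_k\|+Cs\|z_k\|\|w_k\|.$$

Apply equation A.7 to $z_k$, and absorb $\|z_k^\perp\|$ into its negative term. Using $\|z_k\|\le\|Tz_{k-1}\|+\|w_k\|$, we obtain

$$\|Tz_k\|_*^2\le(1+Cs^2)\|Tz_{k-1}\|_*^2+C\gamma^{-1}\|w_k\|^2.$$

Iterating gives the required bound on $z_{n-1}$. ∎

**Proof of Lemma 2.** We have $D(h)^2=\frac12\pi\big(\int q\alpha(\Delta_\delta h)^2\big)$ and $\alpha\ge e^{-L|\delta|}$. By Cauchy-Schwarz,

$$\int q\,r^j\|\Delta_\delta h\|\le Cs^jD(h),\qquad j=0,1,2.\tag{A.8}$$

Thus $\|Qh-h\|\le CD(h)$, and $\nabla Qh=s^{-2}\int q\,\delta\,\Delta_\delta h$ has norm at most $CD(h)/s$. Applying $H_2$ to $Qh$ gives $\|h-\pi(h)\|\le CD(h)/s$, which is the gap.

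Positivity follows by an argument of Baxendale (2005). With $h_t=h1_{\{\pi>t\}}$,

$$\langle h,Ph\rangle=\pi\big((1-a_P)h^2\big)+\int_0^\infty\!\!\int h_t\,Qh_t\,d\theta\,dt\ge0.$$

Let $\beta=\tilde\alpha-\alpha$. For both algorithms, $(T-P)h=\int q\beta\Delta_\delta h$. Its square is at most $(\int q\beta^2/\alpha)(\int q\alpha(\Delta_\delta h)^2)$, so equation A.3 gives equation 2.3.

For equation 2.4 we may assume $\pi(h)=0$. Put $\beta_0=\Pi\beta$. Then $|\beta_0(\delta)|\le L|\delta|$. By equation A.1 and $\Pi\bar n=0$, we also have $|\beta_0(\delta)-\beta_0(-\delta)|\le C|\delta|^2$. By the symmetry of $q$,

$$\Pi(T-P)h=\tfrac12\int q\,\beta_0(\delta)\Delta^{(2)}_\delta h+\tfrac12\int q\,[\beta_0(-\delta)-\beta_0(\delta)]\Delta_{-\delta}h .$$

The second term has norm at most $Cs^2D(h)$ by equation A.8. It remains to show that

$$\int q\,|\delta|\,\|\Delta^{(2)}_\delta h\|\le Cs\|(I-P)h\|+Cs^2D(h).\tag{A.9}$$

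Let $\hat h=\sqrt\pi\,h$ and $\sigma_\pm=\sqrt{\pi(\theta\pm\delta)/\pi(\theta)}$. Then $\pi^{-1/2}\Delta^{(2)}_\delta\hat h=\Delta^{(2)}_\delta h+R_\delta$, where

$$R_\delta=(\sigma_+-1)\Delta_\delta h+(\sigma_--1)\Delta_{-\delta}h+(\sigma_++\sigma_--2)h.$$

The three coefficients are $O(r)$, $O(r)$, and $O(r^2)$. Equation A.8 and the gap give $\int q|\delta|^j\|R_\delta\|\le Cs^{j+1}D(h)$ for $j=0,1$. Moreover, $(Q-P)h=\int q(1-\alpha)\Delta_\delta h$ has norm at most $CsD(h)$. Integrating the identity for $\Delta^{(2)}_\delta\hat h$ against $q$ therefore yields

$$\|(I-Q)\hat h\|_0\le\|(I-P)h\|+CsD(h).$$

For every $\xi\in\mathbb R^d$,

$$\int q\,(2-2\cos(\delta\cdot\xi))^2\le\min\{16,3s^4|\xi|^4\}\le C\big(1-e^{-s^2|\xi|^2/2}\big)^2 .$$

By Plancherel's theorem, $\int q\|\Delta^{(2)}_\delta\hat h\|_0^2\le C\|(I-Q)\hat h\|_0^2$. Cauchy-Schwarz and the bound on $R_\delta$ with $j=1$ now give equation A.9. ∎

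**Proof of Lemma 3.** Accepted moves contribute $\int q(\tilde\alpha/W)Z_\delta$ to $Tu$, where $Z_\delta=m^{-1}\sum_iW_i\,b(\theta+\delta,y_i)$. We have $\Pi Z_\delta=(\Pi u)(\theta+\delta)$. By equations A.2 and A.3,

$$\|Z_\delta^\perp\|\le C\sqrt v\,e^{C|\delta|}\|u\|,\qquad\Pi\big[(\tilde\alpha/W-\alpha)^2\big]\le Cvr^2 .$$

Since $\tilde\alpha/W\le e^{L|\delta|}$, this contribution is within $C\sqrt v\|u\|$ of $\int q\alpha\,(\Pi u)(\theta+\delta)$.

Rejections contribute $(1-a)(\Pi u+u^\perp)$ for MCMH-I and $(1-a)(\Pi u+\bar b^\perp)$ for MCMH-II. Both $(a-a_P)\Pi u$ and $\bar b^\perp$ have norm at most $C\sqrt v\|u\|$, again by equations A.2 and A.3. Adding the two contributions proves the lemma. ∎

**Proof of Theorem 1.** Write $[u]=\|u-\nu(u)\|$ for the distance from $u$ to the constants.

*Step 1: Contraction.* We claim that, if $\varepsilon_0$ is small enough and $\varepsilon\le\varepsilon_0$, then for each $u$ there is a time $1\le j\le C/s^2$ with $[T^ju]\le[u]/2$. We may assume $\nu(u)=0$ and $\|u\|=1$.

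Fix $t\ge1$ and let $n=\lceil t/s^2\rceil$. For a mean-zero $h\in L^2(\pi)$, the spectral theorem and $0\le P\le I$ give

$$\|(I-P)P^kh\|\le\frac{\|h\|}{k+1},\qquad\sum_{k\ge0}D(P^kh)^2\le\|h\|^2 .$$

We have $T^nh-P^nh=\sum_{k<n}T^{n-1-k}e_k$, where $e_k=(T-P)P^kh$. By lemma 2,

$$\sum_{k<n}\|\Pi e_k\|\le C\big(s+s\log n+s^2\sqrt n\big)\|h\|,\qquad\sum_{k<n}\|e_k^\perp\|^2\le Cs^2v\|h\|^2 .$$

Apply equation 2.1 to each $\Pi e_k$ and equation 2.2 to the $e_k^\perp$. This gives

$$\|T^nh-P^nh\|\le C_t\big(s\log(e/s)+\varepsilon\big)\|h\|,$$

where $C_t$ also depends on $t$.

By equation 2.1, there is $k<\lceil s^{-2}\rceil$ with $\|T^ku\|\le C$ and $\|(T^ku)^\perp\|\le Cs/\sqrt\gamma=C\max\{s,\varepsilon\}$. Split $T^ku$ into a constant, a mean-zero function of $\theta$, and $(T^ku)^\perp$. Applying $T^n$ to each part gives

$$[T^{n+k}u]\le Ce^{-ct}+C_t\big(s\log(e/s)+\varepsilon\big).$$

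Choose $t$ large, and then $s_0$ and $\varepsilon_0$ small. This proves the claim for $s\le s_0$.

If $s>s_0$, then $v\le\varepsilon_0^2/s_0^2$. The operator $T_\infty u=P\Pi u+(1-a_*)u^\perp$ has norm at most 2, and for every $u$,

$$\|(T_\infty u)^\perp\|\le(1-c)\|u^\perp\|,\qquad[\Pi T_\infty u]\le(1-cs_0^2)[\Pi u]+\|u^\perp\|.$$

Hence $[T_\infty^ju]\le[u]/4$ for some $j$ depending only on $d,L,\Lambda$. For this $j$, lemma 3 gives $\|T^j-T_\infty^j\|\le C\sqrt v$. Reducing $\varepsilon_0$ completes the proof of the claim.

Iterate the claim, and use equation 2.1 and $T1=1$ at intermediate times. We obtain

$$[T^ku]\le Ce^{-cs^2k}[u]\qquad\text{for all }k.\tag{A.10}$$

*Step 2: The invariant density.* For $j\le\lceil s^{-2}\rceil$, equation 2.1 gives $|\nu(T^{k+j}u)-\nu(T^ku)|\le C[T^ku]$. Summing over blocks of this length shows that $\nu(T^ku)$ converges, with a limit bounded by $C\|u\|$.

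The limit is a positive, $T$-invariant linear functional that maps 1 to 1. It therefore equals $\langle\varphi,u\rangle$ for an invariant probability density $\varphi$ with $\|\varphi\|\le C$. Since

$$\langle\varphi_k-\varphi,u\rangle=\langle\varphi_0-\varphi,T^ku\rangle\le\|\varphi_0-\varphi\|\,[T^ku],$$

equation A.10 gives the convergence in part (b).

*Step 3: The bias.* Let $\Pi w=0$ and $n=\lceil s^{-2}\rceil$. By invariance and equation 2.2,

$$n\langle\varphi,w\rangle=\Big\langle\varphi,\sum_{k<n}T^kw\Big\rangle\le C\sqrt{n/\gamma}\,\|w\|.$$

Thus $\|\varphi^\perp\|\le Cs/\sqrt\gamma\le C(s+\varepsilon)$.

Put $h=\Pi\varphi-1$, and let $U$ be the mean-zero solution of $(I-P)U=h$. The gap gives $\|U\|\le C\|h\|/s^2$ and $D(U)\le C\|h\|/s$. By invariance,

$$\|h\|^2=\langle\varphi,(I-P)U\rangle=\langle\Pi\varphi,\Pi(T-P)U\rangle+\langle\varphi^\perp,(T-P)U\rangle.\tag{A.11}$$

By lemma 2, $\|(T-P)U\|\le C\sqrt v\|h\|$ and $\|\Pi(T-P)U\|\le C\min\{s,\sqrt v\}\|h\|$. Hence

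$$\|\Pi\varphi-1\|\le C\big(\min\{s,\sqrt v\}+\sqrt v\,\|\varphi^\perp\|\big).\tag{A.12}$$

Since $s\sqrt{v/\gamma}=\varepsilon$, part (b) is proved.

*Step 4: A fixed starting point.* Part (a) is trivial if $\varepsilon>\varepsilon_0$, so assume $\varepsilon\le\varepsilon_0$. Each rejection at $\theta_0$ multiplies the subdensity of the batch by $1-a\le1-c$. For MCMH-II it then applies a kernel that preserves $F_{\theta_0}$, which cannot increase the $L^2(F_{\theta_0})$ norm. After $j$ initial rejections, this norm is therefore at most $(1-c)^j\chi_0$.

The contribution of accepted moves to $Tu(\theta_0,\cdot)$ has $L^2(F_{\theta_0})$ norm at most

$$\int q\,e^{C|\delta|}\sqrt{\Pi(b^2)(\theta_0+\delta)}\le\Big(\int\frac{q^2e^{C|\delta|}}{\pi(\theta_0+\delta)}\Big)^{1/2}\|b\|\le\frac{C\|u\|}{\sqrt{s^d\pi(\theta_0)}}.$$

So, on the event that the first acceptance occurs at time $j+1$, the state at that time has a subdensity relative to $\nu$ of norm at most $C(1-c)^j\chi_0/\sqrt{s^d\pi(\theta_0)}$.

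Apply part (b) to each of these subdensities and sum over $j<k$. Add the probability of no acceptance, which is at most $(1-c)^k$, and note that $\pi\le C$ by $H_1$. After reducing the constant in the exponent, this bounds the distance to the invariant law by the last term of equation 2.5. Step 3 supplies the first term. ∎

**Proof of Corollary 1.** Let $E_j$ be the $L^2(\nu)$ distance from 1 of the density at the start of stage $j$. It is finite by lemma 1. For large $j$, theorem 1(b) applies, and the invariant density of stage $j$ is within $O(2^{-j})$ of 1. Hence

$$E_{j+1}\le Ce^{-cj}E_j+O(2^{-j}),$$

so $E_j=O(2^{-j})$. By theorem 1(b), the same order holds throughout stage $j$, during which $k$ has order $j4^j$. ∎

**Proof of Theorem 2.** Both parts are trivial if $\varepsilon>\varepsilon_0$. Otherwise $B\le\|\Pi\varphi-1\|$.

(a) For $m=1$, a change of variables gives $\nu(Ju)=\langle\psi,b\rangle$, where

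$$\psi(\theta,y)=1-\frac a{a_*}+\int q\,\frac{\rho^2(\theta-\delta,y)}{\rho^2(\theta,y)}\,\frac{\tilde\alpha(\theta-\delta,y,\delta)}{a_*(\theta-\delta,y)}.$$

The vector $G$ in equation A.1 is Lipschitz in $\theta$. Replacing $\theta-\delta$ by $\theta$ thus changes $\tilde\alpha$ by $O(|\delta|^2)$ and $a_*$ by $O(s|\delta|+s^2)$. The ratio of the $\rho^2$ terms is $1-2\delta\cdot\nabla\log\rho+O(r^2)$. By equation A.6, $\psi=1+O(s^2)$. Since $\nu(b)=\nu(u)$, it follows that $|\nu(Ju-u)|\le Cs^2\|u\|$.

Take $u=a_*\varphi-1$. Invariance gives $\langle a_*\varphi,Ju-u\rangle=0$, and so

$$\tfrac12\big(\|u\|^2-\|Ju\|^2\big)\le\langle u,u-Ju\rangle=\nu(Ju-u)\le Cs^2\|u\|.$$

By equation A.4 and $\|u\|\le C$, we get $\|u^\perp\|^2\le C\tau s^2\|u\|$. Also, $\|u-(\varphi-1)\|\le Cs$, so equation A.12 gives $\|u\|\le C(s+\|u^\perp\|)$. Solving the resulting quadratic inequality,

$$\|u^\perp\|\le C\big(\tau s^2+\sqrt{\tau s^3}\big)\le C(\tau s^2+s).$$

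The same bound then holds for $\|\varphi^\perp\|$, and equation A.12 proves part (a).

(b) For $\Pi w=0$, invariance and lemma 3 give $|\langle a_*\varphi,w\rangle|\le C\sqrt v\|w\|$. Hence $\|(a_*\varphi)^\perp\|\le C\sqrt v$. By equation A.3, the variance of $1/a_*$ under $F_\theta$ is at most $Cv$. Writing $\varphi=[\Pi(a_*\varphi)+(a_*\varphi)^\perp]/a_*$, we find $\|\varphi^\perp\|\le C\sqrt v$. The last term of equation A.11 is thus at most $Cv\|h\|$. It remains to show that $\|\Pi(T-P)U\|\le C'v\|U\|$.

Let $w(y)$ be bounded with $f_\theta$-mean zero, and let $i\le j\le k\le l$. Condition on $(y_j,y_k)$ and apply $H_3$ to $K_\theta$ and its adjoint. This gives

$$\big|\Pi[w(y_i)w(y_j)w(y_k)w(y_l)]\big|\le\lambda^{j-i}\lambda^{l-k}\|w\|_\infty^4 .$$

Summing, $\Pi(\bar w^4)\le24v^2\|w\|_\infty^4$, and hence $\Pi[(\log W)^4]\le Cv^2r^4$.

If $|\log W|<|\ell|$, then $\beta=1_{\{\ell<0\}}e^\ell(1/W-1)$. Otherwise the two sides differ by at most $2e^{L|\delta|}|\log W|$. Also, $\Pi(1/W-1)=\Pi[(W-1)^2/W]$. The second and fourth moment bounds now give

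$$|\Pi\beta|\le M(\theta,\delta):=Ce^{C|\delta|}\Big[v+\sqrt v\,\min\Big\{1,\Big(\frac{\sqrt v\,|\delta|}{|\ell|}\Big)^3\Big\}\Big].$$

Summing $H_4$ over spherical shells gives $\int q\,e^{C|\delta|}1_{\{|\ell|\le t|\delta|\}}\le C't$. Therefore $\sup_\theta\int q\,e^{L|\delta|}M\le C'v$. By Cauchy-Schwarz,

$$|\Pi(T-P)U|^2\le C'v\int qM\,\big[U(\theta+\delta)^2+U(\theta)^2\big].$$

Integrate against $\pi$, using $\pi(\theta)\le e^{L|\delta|}\pi(\theta+\delta)$ and $M(\theta+\delta,-\delta)=M(\theta,\delta)$. The result is at most $C'v^2\|U\|^2$, as required. ∎

**Proof of Theorem 3.** Conditions $H_1$ and $H_3$ are immediate, and $H_2$ holds for the logistic law. We have

$$|\ell|=4\operatorname{artanh}\big|\tanh(\theta/2+\delta/4)\tanh(\delta/4)\big|.$$

If $0<|\delta|\le R$ and $|\ell|\le t|\delta|$, this implies $|\tanh(\theta/2+\delta/4)|\le CRt$. The set of such $\delta$ has measure at most $CR^2t$, which proves $H_4$.

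For bounded $u$, let $\mu(u)$ be a fixed Banach limit of the sequence $Eu(\theta_k,Y_k)$. Then $\mu$ is positive and linear, and $\mu(Tu)=\mu(u)$. For bounded $h(\theta)$, we have $|\mu(h)-\pi(h)|\le2B\|h\|_\infty$.

Put $\zeta=\bar y-\eta(\theta)$. Direct calculation gives

$$W=1+\frac{\zeta\,\Delta_\delta\eta}{1-\eta^2},\qquad\bar n=\frac{\eta'\zeta}{1-\eta^2}.$$

If $h$ has three bounded derivatives in $\theta$, equation A.1 gives

$$\int q\tilde\alpha\,\Delta_\delta h=\frac{s^2}2\mathcal Lh+O(s^3),\qquad\mathcal Lh=h''+\big((\log\pi)'-\bar n\big)h'.\tag{A.13}$$

Likewise, $(I-P)h=O(s^2)$ uniformly in $\theta$.

*The case $m_0=\infty$.* Here $\mu(u)=\mu(\Pi u)$. Since $\eta=\pi\le1/4$, we have $|\log W|\le|\ell|/3$, so $\beta=1_{\{\ell<0\}}e^\ell(1/W-1)$. Therefore

$$\Pi(T-P)\eta=\int_{\ell<0}q\,e^\ell\,\Pi\big[(W-1)^2/W\big]\,\Delta_\delta\eta\le0.$$

We have $\Pi(\zeta^2)=(1-\eta^2)m^{-2}\sum_{i,j}\lambda^{|i-j|}\ge cv$, because $\lambda^k\ge1/2$ for $k\le\tau/2$. For $\theta\in[1,2]$, restricting the integral to $\delta\in[s/2,s]$ gives $\Pi(T-P)\eta\le-cvs^3$.

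On the other hand, $\mu((T-P)\eta)=\mu((I-P)\eta)$. This is $O(s^2B_\infty)$, since $\pi((I-P)\eta)=0$. Hence

$$vs\,\big(\pi([1,2])-2B_\infty\big)\le CB_\infty,$$

and so $B_\infty\ge csv$.

*The case $m_0=0$.* If $m/\tau>1/2$, then $\varepsilon^2\le2s$ and the claim is trivial. Assume $\gamma=m/\tau\le1/2$, so that $\varepsilon^2=s^2/\gamma$.

For a fixed bounded $h(\theta)$ as in equation A.13, invariance gives $\mu(\mathcal Lh)=O(s)$. Since $\pi(h''+(\log\pi)'h')=0$, we obtain $\mu(\bar nh')=O(B_0+s)$. Taking $h'=\chi(1-\eta^2)/\eta'$ shows that

$$\mu(\chi\zeta)=O(B_0+s)\qquad\text{for each fixed }\chi\in C_c^\infty(1,2).\tag{A.14}$$

Fix $\psi\in C_c^\infty(1,2)$ with $\pi(\psi'\eta')\ne0$, which is possible because $\pi\eta'$ is not constant on $(1,2)$. Let $u=\psi\zeta$. Let $N$ be the indicator that the entries of the batch are not all equal. Then $\mu(N)\le\gamma$.

For a batch started from $z$ at $\theta$, the mean of $\zeta$ is $\varrho\,(z-\eta(\theta))$, where $\varrho=m^{-1}\sum_{i=1}^m\lambda^i\in[1-\gamma,1]$. Also, $\sum_ip_iy_i=\bar y+O(r)N$. Applying equation A.13 with $Y$ held fixed gives

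$$Tu=\varrho\Big(u+\frac{s^2}2\mathcal Lu\Big)+O(s^3)+O(s)N.$$

Invariance and equation A.14 then imply

$$|\mu(\mathcal Lu)|\le C\big(s+(B_0+s)/\varepsilon^2\big).$$

When $N=0$, we have $\zeta^2=1-\eta^2-2\eta\zeta$. Substituting this into $\mathcal Lu$ gives, for a fixed $\chi\in C_c^\infty(1,2)$,

$$\mathcal Lu=-3\psi'\eta'-\psi\eta''-\psi\eta'(\log\pi)'+\chi\zeta+O(N).$$

Since $\int(\pi\psi\eta')'\,d\theta=0$, the first three terms together have $\pi$-mean $-2\pi(\psi'\eta')\ne0$. Consequently

$$1\le C\big(B_0+s+\gamma+(B_0+s)/\varepsilon^2\big).$$

As $\gamma=s^2/\varepsilon^2\le s/\varepsilon^2$, this gives $B_0+s\ge c\min\{1,\varepsilon^2\}$.

*The combined bound.* If $\tau\le m$, then $\varepsilon^2\le sv$, and the bound on $B_\infty$ suffices. If $\tau>m$, then $v=1$ and $s\le CB_\infty$, and we add the two bounds. ∎

## Appendix B: The Original Conditions Are Not Sufficient

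Liang and Jin assume that the exact MH chain is ergodic and that the ratio estimate is positive, finite, and consistent at each $\theta$. The following example adapts to MCMH the transience phenomenon found by Medina-Aguayo et al. (2016). Let $\theta\in\{1,2,\dots\}$ and $y\in\{0,1,\dots\}$, and set

$$f_\theta(y)=2^{-\theta-y-1}+(1-2^{-\theta})1_{\{y=\theta\}}.$$

With $x=0$ and prior $2^{-\theta}$, the posterior is proportional to $4^{-\theta}$. Propose $\theta+1$ with probability $2/3$ and $\max\{1,\theta-1\}$ otherwise. Use independent exact auxiliary draws. The exact chain is irreducible and aperiodic, all densities are positive, and the law of large numbers gives consistency. Their three conditions therefore hold.

Now fix $m$ and let $\theta\to\infty$. With probability tending to 1, all $m$ draws equal $\theta$, and then $W=f_{\theta\pm1}(\theta)/f_\theta(\theta)\to0$. Both proposals are thus accepted with probability tending to 1. MCMH-II is a birth-and-death chain whose upward and downward probabilities tend to $2/3$ and $1/3$, so it is transient. For every $m$, its total variation distance from the posterior tends to 1.

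## References

Alquier, P., Friel, N., Everitt, R., & Boland, A. (2016). Noisy Monte Carlo: Convergence of Markov chains with approximate transition kernels. *Statistics and Computing, 26*, 29–47.

Baxendale, P. H. (2005). Renewal theory and computable convergence rates for geometrically ergodic Markov chains. *Annals of Applied Probability, 15*, 700–738.

Crisan, D., Dobson, P., Goddard, B., Ottobre, M., & Souttar, I. (2022). *Poisson equations with locally-Lipschitz coefficients and uniform in time averaging for stochastic differential equations via strong exponential stability*. arXiv:2204.02679.

Douc, R., & Robert, C. P. (2011). A vanilla Rao-Blackwellization of Metropolis-Hastings algorithms. *Annals of Statistics, 39*, 261–277.

Gelfand, S. B., & Mitter, S. K. (1991). Weak convergence of Markov chain sampling methods and annealing algorithms to diffusions. *Journal of Optimization Theory and Applications, 68*, 483–498.

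Haran, M., Kang, B., & Park, J. (2026). *Algorithms for models with intractable normalizing functions*. arXiv:2603.17460.

Liang, F. (2010). A double Metropolis-Hastings sampler for spatial models with intractable normalizing constants. *Journal of Statistical Computation and Simulation, 80*, 1007–1022.

Liang, F., & Jin, I.-H. (2013). A Monte Carlo Metropolis-Hastings algorithm for sampling from distributions with intractable normalizing constants. *Neural Computation, 25*, 2199–2234.

Medina-Aguayo, F. J., Lee, A., & Roberts, G. O. (2016). Stability of noisy Metropolis-Hastings. *Statistics and Computing, 26*, 1187–1211.

Medina-Aguayo, F., Rudolf, D., & Schweizer, N. (2020). Perturbation bounds for Monte Carlo within Metropolis via restricted approximations. *Stochastic Processes and Their Applications, 130*, 2200–2227.

Møller, J., Pettitt, A. N., Reeves, R., & Berthelsen, K. K. (2006). An efficient Markov chain Monte Carlo method for distributions with intractable normalising constants. *Biometrika, 93*, 451–458.

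Murray, I., Ghahramani, Z., & MacKay, D. J. C. (2006). MCMC for doubly-intractable distributions. In *Proceedings of the 22nd Conference on Uncertainty in Artificial Intelligence*.

Negrea, J., & Rosenthal, J. S. (2021). Approximations of geometrically ergodic reversible Markov chains. *Advances in Applied Probability, 53*, 981–1022.

Nicholls, G. K., Fox, C., & Watt, A. M. (2012). *Coupled MCMC with a randomized acceptance probability*. arXiv:1205.6857.

Rudolf, D., & Schweizer, N. (2018). Perturbation theory for Markov chains via Wasserstein distance. *Bernoulli, 24*, 2610–2639.

Tieleman, T. (2008). Training restricted Boltzmann machines using approximations to the likelihood gradient. In *Proceedings of the 25th International Conference on Machine Learning*.

Valsecchi Oliva, P. F., Akyildiz, O. D., & Duncan, A. (2025). *Uniform-in-time convergence bounds for persistent contrastive divergence algorithms*. arXiv:2510.01944.

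Welling, M., & Teh, Y. W. (2011). Bayesian learning via stochastic gradient Langevin dynamics. In *Proceedings of the 28th International Conference on Machine Learning*.

Zhang, Q., & Liang, F. (2024). Bayesian analysis of exponential random graph models using stochastic gradient Markov chain Monte Carlo. *Bayesian Analysis, 19*, 595–621.
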